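# One Feature Unlocks the Record: How Much Perfect Bayesian Coordinate Privacy Can Disclose

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Coordinate Differential Privacy (BCDP) limits what a message says about each feature of a record separately. We ask how much of the record a mechanism with BCDP level zero can give to an observer who already knows one feature. For independent uniform features a one-time pad gives everything, while some correlated priors allow no disclosure at all. We show that the first behavior is the rule. Suppose that $d$ features are uniform on a common finite alphabet and that none can be guessed from another with probability above $\alpha$. Then, whatever their joint law, there is an output exactly independent of each feature from which any one feature recovers the record with probability at least $1-9\alpha^{1/(20d)}$. The threshold $\log(1/\alpha)\asymp d$ is optimal. For arbitrary marginals and mutually unpredictable features, we characterize the priors that allow near-certain recovery. The proofs rest on an approximate Birkhoff–von Neumann theorem for hypergraphs that preserves every marginal exactly.

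## 1 Introduction

Local differential privacy (LDP) protects a user's record as a whole. Aliakbarpour, Chaudhuri, Courtade, Fallah and Jordan (2024) introduced BCDP so that a user can ask for more protection on particular features. Relative to a prior, BCDP bounds how far the output can move the odds of an event about a single feature. At level zero, the output is independent of each feature.

Those authors show that BCDP neither implies LDP nor composes. Both of their counterexamples use independent fair bits. For such priors a one-time pad gives the extreme case: the differences $x_2-x_1,\dots,x_d-x_1$ say nothing about any one feature, yet they give the whole record to anyone who knows one feature.

BCDP was designed for correlated features, however, and a general prior offers no pad. Some correlated priors even force every level-zero mechanism to be independent of the entire record (Example 2). Which behavior is typical? Under a given prior, how often can a perfectly BCDP output and any one feature determine the record?

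**Our contributions:** We answer this question for finite priors in which one feature does not predict another. Dependence among three or more features is unrestricted. For instance, any two features may determine all the others.

For uniform marginals, some perfectly BCDP mechanism allows recovery with probability at least $1-9\alpha^{1/(20d)}$, where $\alpha$ bounds the chance of guessing one feature from another (Theorem 2). The bound does not depend on the alphabet size. For $\alpha\le d^{-200}$, the recovery probability that can be guaranteed over all such priors is of order $\min\{1,\log(1/\alpha)/d\}$ (Corollary 1). For arbitrary marginals, near-certain recovery is possible exactly when the features of a typical record have nearly equal marginal probabilities (Theorem 4).

We draw two consequences for uniform marginals. First, perfect BCDP needs to withhold only one feature's worth of entropy. Second, for priors that are uniform on their support, adding perfect BCDP to $\varepsilon$-LDP barely lowers the worst-case risk of reconstruction from one feature.

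The main tool is a rounding theorem (Theorem 1). It writes a fractional perfect matching with small codegrees as an average of fractional perfect matchings that are, on average, nearly integral.

**Privacy through Posteriors:** A mechanism splits the prior into posteriors. It is perfectly BCDP when each posterior has the same one-dimensional marginals as the prior. One feature determines the record when the posterior sits on records that differ from each other in every feature. We need both properties together, and the first must hold exactly. An output that rules out even one value of one feature has infinite BCDP level.

**Related Work:** BCDP belongs to the Pufferfish family of Kifer and Machanavajjhala (2014), whose composition is studied by Bai et al. (2026). At level zero it coincides with the *perfect sample privacy* of Rassouli, Rosas and Gündüz (2020), which is the closest earlier work. They describe the admissible posteriors as a polytope and note its hypergraph interpretation. For $d$ uniform features on $m$ symbols, their bounds place the least entropy that must be withheld between $\log m$ and $\log(d(m-1)+1)$. Corollary 2 closes this gap as $\alpha\to0$. For independent valuations, Kuwahara and Mikami (2026) use signals that hide each valuation but reveal it when combined with all the others. Threshold secret sharing (Shamir, 1979) has a similar access pattern, but there the designer chooses the law of the shares.

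For two uniform features, our question is settled by Birkhoff's theorem (1946). Sudakov (1979) proved an analogue for two continuous features with a joint density. On finite alphabets, Birkhoff's theorem fails for three marginals (see Friesecke, 2019).

Small codegrees are known to yield nearly perfect matchings and nearly optimal edge colorings (Frankl and Rödl, 1985; Pippenger and Spencer, 1989; Kahn, 1996). For the size of a single matching, the quantitative versions have better exponents than ours (Kostochka and Rödl, 1998; Gould and Kelly, 2025). These matchings can leave vertices uncovered, so announcing one need not be BCDP at any finite level. What is new in Theorem 1 is that every marginal is preserved in every outcome while the mean is also preserved.

Our proof does not use the semi-random method of those papers. It borrows two ideas from elsewhere. One is to optimize over decompositions of a prior, as in Bayesian persuasion (Kamenica and Gentzkow, 2011). The other is to find a feasible direction by counting dimensions, as in iterated rounding and discrepancy theory (Beck and Fiala, 1981; Lovett and Meka, 2015; Bansal, Laddha and Vempala, 2022).

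**Organization:** Section 2 defines the recovery probability. Section 3 gives examples and the rounding theorem. Section 4 treats uniform marginals, and Section 5 treats arbitrary ones. Proofs are in the appendices.

## 2 Problem Formulation

A record is a point $x=(x_1,\dots,x_d)$ of a finite product set, with $d\ge2$. It is drawn from a prior $\pi$, whose one- and two-dimensional marginals are $\pi_i$ and $\pi_{ij}$. A mechanism $M$ maps $x$ to a random output $Y$. Logarithms are natural.

**Privacy constraints:** We use two existing definitions.

**Definition 1** (LDP; Kasiviswanathan et al., 2011). $M$ is $\varepsilon$-LDP if $P\{M(x)\in R\}\le \mathrm e^{\varepsilon}P\{M(x')\in R\}$ for all inputs $x,x'$ and output events $R$.

**Definition 2** (BCDP; Aliakbarpour et al., 2024). $M$ is $\boldsymbol\delta$-BCDP under $\pi$ if
$$P\{Y\in R\mid x_i\in S\}\le \mathrm e^{\delta_i}P\{Y\in R\mid x_i\in S'\}$$
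for all $i$, all output events $R$, and all sets $S,S'$ of positive $\pi_i$-probability.

We call $M$ *perfectly BCDP* if it is $\mathbf 0$-BCDP. This says that $Y$ is independent of each $x_i$.

**Recovery from one feature:** An observer who knows $x_i$ applies a decoder $G_i$ to $(Y,x_i)$. The same output must serve all $d$ possible observers.

**Definition 3** (Recovery probability). $\mathsf{Rec}(\pi)$ is the supremum of
$$P\{G_i(Y,x_i)=x\ \text{ for every } i\in[d]\}$$
over perfectly BCDP mechanisms and decoders $G_1,\dots,G_d$.

**Two statistics of the prior:** For $x$ in the support of $\pi$, define its *predictability* and *imbalance* by
$$\mathrm{pred}(x)=\max_{i\ne j}\frac{\pi_{ij}(x_i,x_j)}{\pi_i(x_i)},\qquad \mathrm{imb}(x)=1-\frac{\min_i\pi_i(x_i)}{\max_i\pi_i(x_i)}.$$
If $\mathrm{pred}\le\alpha$ everywhere, an observer who knows one feature and sees no output guesses the record with probability at most $\alpha$.

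## 3 Properties of the Recovery Probability

### 3.1 Recovery Is a Matching Problem

View the pairs (feature, value) of positive probability as vertices. Each record in the support of $\pi$ is then an edge with $d$ vertices. A *matching* is a set of pairwise disjoint edges, that is, a set of records no two of which agree in any feature.

**Proposition 1.**

(a) *Let $(\nu,\mathcal M)$ be a random pair taking finitely many values, where $\nu$ is a distribution with marginals $\pi_1,\dots,\pi_d$ and $\mathcal M$ is a matching. If $\mathbb E\nu=\pi$, then there is a perfectly BCDP mechanism that announces $(\nu,\mathcal M)$ and has posterior $\nu$. It has decoders that are all correct with probability at least $\mathbb E\nu(\mathcal M)$.*

(b) *Take any $\boldsymbol\delta$-BCDP mechanism and any decoders. Let $\nu$ be the posterior given $Y$, and let $\mathcal M$ be the set of records on which all decoders are correct at output $Y$. Then $\mathcal M$ is a matching, the success probability is $\mathbb E\nu(\mathcal M)$, and almost surely the $i$-th marginal of $\nu$ is at most $\mathrm e^{\delta_i}\pi_i$.*

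### 3.2 Does Correlation Prevent Recovery?

In each of the following priors, the features are uniform on $m$ symbols and pairwise independent.

**Example 1.** Let $\pi$ be uniform on $\mathbb Z_m^d$. The output $(x_2-x_1,\dots,x_d-x_1)$ shows that $\mathsf{Rec}(\pi)=1$.

**Example 2.** Let $m$ be prime and pick a uniform point of the plane $\mathbb F_m^2$. For each of the $d=m+1$ directions, let one feature name the line in that direction through the point. Under perfect BCDP, every posterior $\nu$ gives each line mass $1/m$. Summing over the lines through a point $z$ gives $(m+1)/m=1+m\nu(z)$. Hence $\nu=\pi$, and the output is independent of the whole record.

**Example 3.** Let $m$ be even and let $\pi$ be uniform on the solutions of $x_1+x_2+x_3=0$ in $\mathbb Z_m^3$. By Euler's parity argument there is no matching of size $m$, since summing over it would give $3m(m-1)/2\equiv0\pmod m$. Thus $\mathsf{Rec}(\pi)\le1-1/m$, and a general theorem must allow some error.

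### 3.3 Rounding with Exact Marginals

Let $V$ be a finite set and let $E$ be a finite family of $d$-element subsets of $V$, with repetitions allowed. For $a\in\mathbb R^E$, distinct vertices $u,v$, and $E'\subseteq E$, write
$$a(v)=\sum_{e\ni v}a_e,\qquad a(uv)=\sum_{e\ni u,v}a_e,\qquad a(E')=\sum_{e\in E'}a_e.$$
We call $a(v)$ the *load* of $v$.

**Theorem 1** (Rounding). *Let $p\in\mathbb R_{>0}^E$ satisfy $1\le p(v)\le L$ and $p(uv)\le\alpha$ for all distinct $u,v$. Put*
$$m=p(E),\qquad c_e=\min_{v\in e}p(v),\qquad b_e=\sum_{v\in e}\Big(\frac{p(v)}{c_e}-1\Big).$$
*Let $\ell_1,\dots,\ell_r$ be linear functionals on $\mathbb R^E$, with $0\le r\le\sqrt\alpha\,m$. Then there is a finitely valued random pair $(\nu,\mathcal M)$, with $\nu\in\mathbb R^E_{\ge0}$ and $\mathcal M$ a matching, such that:*

1. *$\mathbb E\nu=p$;*
2. *in every outcome, $\nu(v)=p(v)$ for all $v$ and $\ell_k(\nu)=\ell_k(p)$ for all $k$;*
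3. $\displaystyle \mathbb E\,\nu(E\setminus\mathcal M)\le\big(\alpha^{1/(12d+2)}+4dL\alpha^{1/40}\big)m+2\sum_ep_eb_e.$

When $p$ is a fractional perfect matching, $L=1$ and the last sum vanishes. In particular, the theorem contains the existence of nearly perfect matchings in regular hypergraphs with small codegrees.

The proof is in Appendix A.2, and we outline it here. We split each candidate $\nu$ into a part $\mu$ on a matching and a remainder $\omega$. A potential measures both the mass of $\omega$ and how concentrated it has become. We choose the decomposition of $p$ that minimizes the expected potential. First-order optimality shows that the matching touches at least half of the remainder.

Second-order optimality shows that few matching edges are only partly filled, unless the remainder is very concentrated. Otherwise we could randomly raise or lower their weights and let $\omega$ absorb the change. Small codegrees make the linear system for this correction close to the identity outside a few directions, and a dimension count lets us avoid those directions. Every move preserves the loads, so no error has to be repaired afterwards.

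## 4 Features with Uniform Marginals

**Problem Setup:** We first consider features that are uniform on a common alphabet, as happens when continuous measurements are binned by quantiles.

**Assumption 1.** Each of $x_1,\dots,x_d$ is uniform on $[m]$, and $\pi\{x_j=b\mid x_i=a\}\le\alpha\le1$ for all distinct $i,j\in[d]$ and all $a,b$.

**Theorem 2.** *Under Assumption 1, there are a perfectly BCDP mechanism with finitely many outputs and decoders $G_1,\dots,G_d$ that are all correct with probability at least $1-\eta$, where*
$$\eta=\min\big\{1,\ \alpha^{1/(12d+2)}+4d\alpha^{1/40}\big\}\le9\alpha^{1/(20d)}.$$
*The record may also contain further features, correlated arbitrarily with the first $d$, whose alphabet sizes sum to at most $\sqrt\alpha\,m$. The mechanism is then perfectly BCDP for these features too, and $G_1,\dots,G_d$ recover them as well.*

Since $\alpha\ge1/m$, the second part covers $\lfloor\sqrt m/2\rfloor$ binary features, such as disease markers. The next result shows that $\alpha$ has to be exponentially small in $d$.

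**Theorem 3.** *For every $d\ge2$ and $\alpha\in(0,1]$, there is a prior satisfying Assumption 1 with the following properties, where $z=6\log(9d/\alpha)/d$. Under any $\boldsymbol\delta$-BCDP mechanism, all decoders are correct with probability at most $z\,\mathrm e^{\min_i\delta_i}$. Under a perfectly BCDP mechanism, even a single decoder is correct with probability at most $(1+z)/2$.*

**Corollary 1.** *Let $0<\alpha\le d^{-200}$. Taking the infimum over all $m$ and all priors satisfying Assumption 1,*
$$\frac1{52}\min\Big\{1,\frac{\log(1/\alpha)}d\Big\}\le\inf_\pi\mathsf{Rec}(\pi)\le7\min\Big\{1,\frac{\log(1/\alpha)}d\Big\}.$$

Three remarks are in order. *First,* we have not optimized the constants, and we do not claim that the decay of $\eta$ beyond the threshold is optimal. The proof establishes existence and gives no efficient algorithm.

*Second,* the mechanism depends on the prior, and the theorem describes what the BCDP definition permits. The estimation mechanisms of Aliakbarpour et al. also satisfy coordinate DP, which bounds leakage to an observer who knows all the other features. Their guarantees are unaffected.

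*Third,* protecting groups of features does not remove the phenomenon. Suppose that every $k<d$ features are jointly uniform and predict any further feature with probability at most $\alpha$. Apply Theorem 2 with the $\binom dk$ groups as features. This gives an output independent of every group, from which any group recovers the record with probability tending to one as $\alpha\to0$.

We next determine how much information perfect BCDP must withhold. Let $h$ denote the binary entropy function.

**Corollary 2.** *Under Assumption 1, if $\eta\le1/2$, then*
$$\log m\le\inf H(x\mid Y)\le\log m+h(\eta)+\eta\log d,$$
*where the infimum is over perfectly BCDP mechanisms.*

BCDP is meant to be imposed together with LDP. The following corollary shows how little it then adds against an observer who knows one feature.

**Corollary 3.** *Suppose that Assumption 1 holds and that $\pi$ is uniform on a set of $Km$ records. Under any $\varepsilon$-LDP mechanism, each decoder is correct with probability at most $\mathrm e^\varepsilon/(\mathrm e^\varepsilon+K-1)$. For every $\varepsilon\ge0$, there is a mechanism that is both $\varepsilon$-LDP and perfectly BCDP, with $d$ decoders that are each correct with probability at least*
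$$\frac{\mathrm e^\varepsilon-\eta(\mathrm e^\varepsilon-1)}{\mathrm e^\varepsilon+K-1}.$$

## 5 Features with Arbitrary Marginals

Non-uniform marginals create a new obstruction. If a posterior ties the value $x_i$ to the value $x_j$ in both directions, the two values have the same posterior probability. Under perfect BCDP they must then have the same prior probability. For unpredictable features, this is the only obstruction to near-certain recovery.

**Theorem 4.** *There is an absolute constant $C$ such that, for every finite prior $\pi$ and every $\alpha\in(0,1]$,*
$$\frac{\mathbb E_\pi[\mathrm{imb}]}{d+1}\le1-\mathsf{Rec}(\pi)\le Cd^3\big(\mathbb E_\pi[\mathrm{imb}]+\pi\{\mathrm{pred}>\alpha\}\big)+C\alpha^{1/(20d)}.$$

Since $\alpha$ is arbitrary and $0\le\mathrm{imb}\le1$, we obtain a characterization.

**Corollary 4.** *Fix $d$, and consider a sequence of finite priors under which $\mathrm{pred}(x)\to0$ in probability. Then $\mathsf{Rec}(\pi)\to1$ if and only if $\pi_i(x_i)/\pi_j(x_j)\to1$ in probability for all $i,j$.*

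As an illustration, take any law on $\mathbb R^d$ with a density, such as a strongly correlated nondegenerate Gaussian. Bin each feature into $m$ quantiles, so that $\mathrm{imb}=0$. For each pair of features, at most $m/\alpha$ of the $m^2$ cells have probability above $\alpha/m$. By absolute continuity with respect to the product of the two marginals, the total probability of these cells tends to zero. Hence the recovery probability of the binned prior tends to one as $m\to\infty$.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

(a) Let the pair take the value $(\nu_y,\mathcal M_y)$ with probability $\lambda_y>0$. On an input $x$ in the support of $\pi$, output $y$ with probability $\lambda_y\nu_y(x)/\pi(x)$. These probabilities sum to one because $\mathbb E\nu=\pi$. On any other input, output $y$ with probability $\lambda_y$.

The output has law $\lambda$ and the posterior is $\nu_y$. Its marginals do not depend on $y$, so $Y$ is independent of each feature. Let $G_i(y,a)$ be the record of $\mathcal M_y$ whose $i$-th feature is $a$, if there is one. Otherwise let it be any record in the support with that feature value. All decoders are correct when $x\in\mathcal M_Y$.

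(b) If $x,x'\in\mathcal M$ and $x_i=x_i'$, then $x=G_i(Y,x_i)=x'$. So $\mathcal M$ is a matching, and conditioning on $Y$ gives the success probability. Taking $S'$ to be the whole alphabet in Definition 2 gives
$$P\{Y\in R,\ x_i=a\}\le\mathrm e^{\delta_i}\pi_i(a)P\{Y\in R\}$$
for all $R$, which is the bound on the posterior marginals. ∎

### A.2 Proof of Theorem 1

Put $\gamma=\alpha^{1/40}$ and $\theta=1/(6d+1)$. We may assume that
$$4d\gamma\le1,\tag{1}$$
since otherwise $\nu=p$ and $\mathcal M=\emptyset$ satisfy the theorem.

**States and the potential.** A *state* is a pair $(\mu,\omega)$ of vectors in $\mathbb R^E_{\ge0}$ such that:

- $\mu+\omega$ satisfies the equations in item 2 of the theorem;
- the support of $\mu$ is a matching;
- $\mu_e\le(1-\gamma)c_e$ for all $e$.

The states form a finite union of polytopes, so they form a compact set. In every state,
$$s_v:=\frac{\omega(v)}{p(v)}\in[\gamma,1].$$
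Summing the loads gives $\mu(E)+\omega(E)=m$. Define
$$\psi_e=\frac{\omega_e^2}{p_e\prod_{v\in e}s_v},\qquad \Psi=\psi(E),\qquad W=\omega(E),\qquad U=m-\frac12\sum_e\Big(\mu_e+\frac{\mu_e^2}{c_e}\Big).$$
Both $W$ and $\Psi$ are positive. Also $U-W=\frac12\sum_e\mu_e(1-\mu_e/c_e)$. For $e$ in the support of $\mu$,
$$0\le\mu_e(1-\mu_e/c_e)\le c_e-\mu_e\le\frac1d\sum_{v\in e}\omega(v).$$
These edges are disjoint and $\sum_v\omega(v)=dW$. Hence
$$W\le U\le\tfrac32W,\qquad U\le m.\tag{2}$$
The potential is the continuous function $F=\Psi^\theta U^{1-\theta}$.

**An optimal decomposition.** Among finitely valued random states with $\mathbb E[\mu+\omega]=p$, choose one that minimizes $\mathbb EF$. A minimizer exists because the points $(\mu+\omega,F)$ form a compact subset of $\mathbb R^E\times\mathbb R$, whose convex hull is therefore compact. The state $(0,p)$ has $\Psi=U=m$, so
$$\mathbb EF\le m.\tag{3}$$

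Fix a state $(\mu,\omega)$ of positive probability under the minimizer. Let $(\mu',\omega')$ be any finitely valued random state with $\mathbb E[\mu'+\omega']=\mu+\omega$, and mark its quantities with primes. Minimality gives $\mathbb EF'\ge F$. The weighted AM–GM inequality gives
$$F'/F\le\theta\,\Psi'/\Psi+(1-\theta)\,U'/U.$$
Therefore
$$\mathbb E[\Psi'-\Psi]+\kappa\,\mathbb E[U'-U]\ge0,\qquad\text{where }\kappa=\frac{6d\Psi}U.\tag{4}$$
Write $\beta=\Psi/m$, so that $\kappa\ge6d\beta$ by (2).

Call an edge $f$ *full* if $\mu_f=(1-\gamma)c_f$, and *active* if $0<\mu_f<(1-\gamma)c_f$. Let $n$ be the number of active edges. The next two lemmas concern this fixed state.

**Lemma 1.** $W\le2\gamma dm+2dLn+2\sum_e\mu_eb_e$.

*Proof.* Call an edge *free* if it is disjoint from every edge in the support of $\mu$. Let $e$ be free with $\omega_e>0$. Moving a small amount $t>0$ from $\omega_e$ to $\mu_e$ gives a state with the same sum $\mu+\omega$. The move changes $s_v$ from $1$ to $1-t/p(v)$ for $v\in e$ and leaves every other $s_v$ unchanged. At $t=0$,
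$$\frac{dU}{dt}=-\frac12,\qquad \frac{d\Psi}{dt}=-\frac{2\psi_e}{\omega_e}+\sum_{v\in e}\frac{\psi(v)}{p(v)}.$$
So (4) gives $\sum_{v\in e}\psi(v)/p(v)\ge\kappa/2$. Multiply by $\omega_e$ and sum over the free edges. If $W_0$ is their total $\omega$-weight, then
$$\frac\kappa2W_0\le\sum_v\psi(v)s_v\le d\Psi.$$
By (2), $W_0\le U/3\le W/2$.

Every other edge meets a full or active edge, so
$$\frac W2\le\sum_{f:\,\mu_f>0}\ \sum_{v\in f}\omega(v).$$
An active edge contributes at most $dL$. For a vertex $v$ of a full edge $f$,
$$\omega(v)=p(v)-(1-\gamma)c_f=\gamma p(v)+\mu_f\Big(\frac{p(v)}{c_f}-1\Big).$$
Since $\sum_vp(v)=dm$, the full edges contribute at most $\gamma dm+\sum_e\mu_eb_e$ in total. ∎

**Lemma 2.** *If $n>\gamma m$, then $\beta>\alpha^{-1/2}$.*

*Proof.* Suppose that $n>\gamma m$ and $\alpha\beta\le\sqrt\alpha=\gamma^{20}$. We construct a perturbation that violates (4).

*Step 1: active edges that interact weakly.* For distinct active edges $f,f'$, put $X_{ff'}=\sum_{u\in f,\,v\in f'}\psi(uv)$. The sum of $X_{ff'}$ over ordered pairs is at most $d^2\Psi$.

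Select each active edge independently with probability $\rho=\gamma^3/d^2$. Discard each selected $f$ for which the sum of $X_{ff'}$ over the other selected $f'$ exceeds $2\beta\gamma^2$. By Markov's inequality, the expected number of edges left is at least
$$\rho n-\frac{\rho^2d^2\Psi}{2\beta\gamma^2}\ge\rho\gamma m-\frac{\rho\gamma m}2=\frac{\gamma^4m}{2d^2}\ge8\gamma^6m,$$
where the last step uses (1). So there is a set $J$ of active edges with
$$|J|\ge8\gamma^6m,\qquad\sum_{f'\in J\setminus\{f\}}X_{ff'}\le2\beta\gamma^2\quad\text{for all }f\in J.\tag{5}$$

*Step 2: few bad directions.* Define $V\times V$ matrices $T$ and $A$ by
$$T_{vv}=0,\qquad T_{vu}=\frac{\omega(uv)}{\omega(v)}\quad(u\ne v),\qquad A=\mathrm{diag}\big(\sqrt{\psi(v)}\big)\,T.$$
By Cauchy–Schwarz and the bound $s_w\le1$,
$$\omega(uv)^2\le\Big(\sum_{e\ni u,v}p_e\prod_{w\in e}s_w\Big)\psi(uv)\le\alpha s_v\,\psi(uv).$$
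Since $\omega(v)\ge s_v\ge\gamma$, this gives $T_{vu}^2\le\alpha\psi(uv)/\gamma$. The Frobenius norm of $T$ therefore satisfies
$$\|T\|_{\mathrm F}^2\le d^2\alpha\beta m/\gamma.$$
The number of singular values of $T$ above $1/2$ is at most
$$4\|T\|_{\mathrm F}^2\le4d^2\gamma^{19}m\le\gamma^6m.$$

The sum of the singular values of a product of two matrices is at most the product of their Frobenius norms. For $A$, this sum is at most
$$\sqrt{d\Psi}\,\|T\|_{\mathrm F}\le d^{3/2}\beta m\sqrt{\alpha/\gamma}.$$
So the number of singular values of $A$ above $\gamma\sqrt{\beta/(4d)}$ is at most
$$2d^2\sqrt{\alpha\beta}\,\gamma^{-3/2}m\le2d^2\gamma^{17/2}m\le\gamma^6m.$$

Require $\phi\in\mathbb R^V$ to be orthogonal to the corresponding right singular vectors of $T$ and of $A$. This imposes at most $2\gamma^6m$ linear equations and ensures that
$$\|T\phi\|\le\tfrac12\|\phi\|,\qquad\|A\phi\|^2\le\frac{\beta\gamma^2}{4d}\|\phi\|^2.\tag{6}$$

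*Step 3: a feasible perturbation.* For $(\phi,\xi)\in\mathbb R^V\times\mathbb R^J$, put $g_e=\sum_{v\in e}\phi_v$ and $\sigma=\phi+T\phi$. Define
$$\omega^t_e=\omega_e(1+tg_e),\qquad\mu^t_f=\mu_f-t\xi_f\quad(f\in J),$$
leaving the other entries of $\mu$ unchanged. Then $\omega^t(v)=\omega(v)(1+t\sigma_v)$. The loads of $\mu+\omega$ are preserved if
$$\omega(v)\sigma_v=\begin{cases}\xi_f&\text{if }v\in f\in J,\\0&\text{if }v\text{ lies in no edge of }J.\end{cases}\tag{7}$$

System (7) has $|V|$ homogeneous linear equations. Preserving $\ell_1,\dots,\ell_r$ takes $r\le\gamma^{20}m\le\gamma^6m$ more, and Step 2 takes at most $2\gamma^6m$ more. By (5), the number $|V|+|J|$ of unknowns exceeds the number of equations. Fix a nonzero solution.

If $\phi$ were zero, (7) would force $\xi=0$. So $\phi\ne0$, and (6) gives
$$\|\sigma\|\ge\tfrac12\|\phi\|>0.\tag{8}$$
The edges of $J$ are active, so $(\mu^t,\omega^t)$ is a state for all small $|t|$.

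*Step 4: the second-order change.* Let $(\mu',\omega')$ equal $(\mu^t,\omega^t)$ or $(\mu^{-t},\omega^{-t})$, each with probability $1/2$. Then $\mathbb E[\mu'+\omega']=\mu+\omega$ and
$$\mathbb E[U'-U]=-\frac{t^2}2\sum_{f\in J}\frac{\xi_f^2}{c_f}.$$
For $v\in f\in J$, equation (7) gives $\xi_f^2/c_f\ge\gamma^2p(v)^2\sigma_v^2/c_f\ge\gamma^2\sigma_v^2$. Average this over $v\in f$, sum over $f$, and use $\kappa\ge6d\beta$ to get
$$\kappa\,\mathbb E[U'-U]\le-3\beta\gamma^2\|\sigma\|^2t^2.\tag{9}$$

The perturbation multiplies $\psi_e$ by $(1+tg_e)^2/\prod_{v\in e}(1+t\sigma_v)$. The coefficient of $t^2$ in this ratio is
$$\Big(g_e-\sum_{v\in e}\sigma_v\Big)^2-\sum_{\{u,v\}\subseteq e}\sigma_u\sigma_v,$$
where the last sum runs over unordered pairs of distinct vertices. Since $\phi-\sigma=-T\phi$, we have $\mathbb E[\Psi'-\Psi]=(Q_1+Q_2)t^2+O(t^4)$, with
$$Q_1=\sum_e\psi_e\Big(\sum_{v\in e}(T\phi)_v\Big)^2,\qquad Q_2=-\sum_{\{u,v\}}\psi(uv)\sigma_u\sigma_v.$$
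By Cauchy–Schwarz, (6) and (8),
$$Q_1\le d\|A\phi\|^2\le\beta\gamma^2\|\sigma\|^2.$$

By (7), $\sigma$ vanishes outside the edges of $J$, and $\sigma_u\sigma_v\ge0$ when $u$ and $v$ lie in the same edge of $J$. So only pairs from different edges of $J$ can contribute positively to $Q_2$. Using $|\sigma_u\sigma_v|\le(\sigma_u^2+\sigma_v^2)/2$ and (5),
$$Q_2\le\frac12\sum_{f\in J}\sum_{u\in f}\sigma_u^2\sum_{f'\in J\setminus\{f\}}X_{ff'}\le\beta\gamma^2\|\sigma\|^2.$$
Together with (9), this bounds the left side of (4) by $-\beta\gamma^2\|\sigma\|^2t^2+O(t^4)$. That is negative for small $t\ne0$, a contradiction. ∎

**Completing the proof.** Consider any state of positive probability under the minimizer. If $n\le\gamma m$, Lemma 1 gives
$$W\le4dL\gamma m+2\sum_e\mu_eb_e.$$
If $n>\gamma m$, Lemma 2 and (2) give
$$F=\beta^\theta m^\theta U^{1-\theta}\ge\beta^\theta U\ge\alpha^{-\theta/2}W.$$
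In both cases,
$$W\le\alpha^{\theta/2}F+4dL\gamma m+2\sum_e\mu_eb_e.$$
Set $\nu=\mu+\omega$ and let $\mathcal M$ be the support of $\mu$. Items 1 and 2 hold by construction, and $\nu(E\setminus\mathcal M)\le W$. Item 3 follows by taking expectations, using (3), $\mathbb E\mu\le p$, $b_e\ge0$ and $\theta/2=1/(12d+2)$. ∎

## B Features with Uniform Marginals

### B.1 Proof of Theorem 2

Take $V=[d]\times[m]$. For each record $x$ in the support, take an edge $\{(i,x_i):i\in[d]\}$ of weight $m\pi(x)$. Records that differ only in the further features give repeated edges. Then $p(v)=1$, $p(uv)\le\alpha$, $p(E)=m$ and $b_e=0$.

For each value of each further feature, let one functional $\ell_k$ be the total weight of the records with that value. Apply Theorem 1 with $L=1$ and divide $\nu$ by $m$. The resulting distribution preserves the marginal of every feature. The mechanism and decoders of Appendix A.1 then have the stated properties.

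For the simplified bound, note that $\min\{1,a\}\le a^{2/d}$ for $a\ge0$ and that $(4d)^{2/d}\le8$. Hence
$$\eta\le\alpha^{1/(12d+2)}+8\alpha^{1/(20d)}\le9\alpha^{1/(20d)}.\qquad∎$$

### B.2 Proof of Theorem 3

We use a standard first-moment computation for random regular hypergraphs (compare Cooper et al., 1996). Let $K=\lceil2/\alpha\rceil\le3/\alpha$ and $\zeta=5\log(\mathrm eKd)/d$, so that $1/d\le\zeta\le5z/6$. If $\zeta\ge1$, the bounds are trivial, and independent uniform features with $m\ge1/\alpha$ suffice. Assume that $\zeta<1$, and let $m\to\infty$.

Choose independent maps $h_1,\dots,h_d:[Km]\to[m]$, each uniform among the maps that take every value exactly $K$ times. Let $\pi$ be the law of $(h_1(j),\dots,h_d(j))$ for a uniform index $j$. Its marginals are uniform.

A given map is constant on a given triple of indices with probability at most $m^{-2}$. So the probability that two maps are both constant on some triple is at most $d^2(Km)^3m^{-4}\to0$. Outside this event, $\pi\{x_j=b\mid x_i=a\}\le2/K\le\alpha$.

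Let $k=\lceil\zeta m\rceil+1$. A given map is injective on a given set of $k$ indices with probability
$$\prod_{j=0}^{k-1}\frac{K(m-j)}{Km-j}\le\prod_{j=0}^{k-1}\Big(1-\frac j{2m}\Big)\le\exp(-k\zeta/4).$$
The expected number of $k$-sets on which all $d$ maps are injective is therefore at most
$$(\mathrm eKm/k)^k\exp(-dk\zeta/4)\le(\mathrm eKd)^{-k/4}\to0.$$
For large $m$ we thus obtain a prior satisfying Assumption 1 in which every matching has at most $k-1\le zm$ records.

By Proposition 1(b), each record has posterior probability at most $\mathrm e^{\min_i\delta_i}/m$. This proves the first bound.

Under perfect BCDP, the records of posterior probability above $1/(2m)$ form a matching. At each output, a single decoder is correct on at most $m$ records. At most $zm$ of them have posterior probability above $1/(2m)$, and none has more than $1/m$. So the decoder succeeds with probability at most $1/2+z/2$. ∎

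### B.3 Proofs of the Corollaries

**Corollary 1.** Let $B=\log(1/\alpha)\ge200\log d$. Since $12d+2\le13d$,
$$1-\alpha^{1/(12d+2)}\ge\tfrac12\min\{1,B/(13d)\}\ge1/d.$$
Also $4d\alpha^{1/40}\le4d^{-4}\le1/(2d)$. Theorem 2 therefore gives $\mathsf{Rec}(\pi)\ge\frac14\min\{1,B/(13d)\}$, which implies the lower bound. The upper bound follows from Theorem 3, because $6\log(9d)\le B$. ∎

**Corollary 2.** For any perfectly BCDP mechanism, $H(x\mid Y)\ge H(x_1\mid Y)=\log m$.

For the upper bound, take the pair $(\nu,\mathcal M)$ from Appendix B.1. Following Rassouli et al., we refine $\nu$ to extreme points. The distributions on the support of $\pi$ with uniform marginals form a polytope cut out by $dm$ equations and nonnegativity. Its extreme points have at most $dm$ nonzero entries. Replace $\nu$ by a random extreme point with conditional mean $\nu$, keep $\mathcal M$, and apply Proposition 1(a).

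The probability $\eta_0$ that $x\notin\mathcal M$ is unchanged, so $\eta_0\le\eta$. Conditioning on whether $x\in\mathcal M$ gives
$$H(x\mid Y)\le h(\eta_0)+(1-\eta_0)\log m+\eta_0\log(dm)\le\log m+h(\eta)+\eta\log d.\qquad∎$$

**Corollary 3.** Fix $i$ and a value $a$. For each of the $K$ records $x$ with $x_i=a$, let $R_x=\{y:G_i(y,a)=x\}$ and $q_x=P\{M(x)\in R_x\}$. The sets $R_x$ are disjoint, so LDP gives
$$q_x+\mathrm e^{-\varepsilon}\sum_{x'\ne x}q_{x'}\le1.$$
Averaging over $x$, and then over $a$, proves the upper bound.

For the lower bound, let $\lambda$ be the output law of the mechanism in Theorem 2. That mechanism outputs $y$ with probability at most $K\lambda_y$ on every input, because $\nu_y(x)\le1/m$ and $\pi(x)=1/(Km)$ on the support. Run it with probability
$$t=\frac{\mathrm e^\varepsilon-1}{\mathrm e^\varepsilon+K-1},$$
and otherwise output an independent draw from $\lambda$.

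The result is perfectly BCDP. On every input, the probability of $y$ lies between $(1-t)\lambda_y$ and $(1-t+tK)\lambda_y$. The ratio of these bounds is $\mathrm e^\varepsilon$, so the mechanism is $\varepsilon$-LDP. Each decoder of Appendix A.1 always names a record of the support that is consistent with its feature. It is therefore correct with probability at least $t(1-\eta)+(1-t)/K$, which is the stated bound. ∎

## C Features with Arbitrary Marginals

### C.1 Proof of Theorem 4

Use the hypergraph of Section 3.1, and write $w_v=\pi_i(a)$ for the vertex $v=(i,a)$. For an edge $e$, let $w^+_e$ and $w^-_e$ be the largest and smallest of its vertex weights.

**Lower bound.** Take a perfectly BCDP mechanism and decoders, with $(\nu,\mathcal M)$ as in Proposition 1(b). Almost surely $\nu(v)=w_v$ for every $v$.

Let $f\in\mathcal M$, and choose a vertex of $f$ of weight $w_f^+$. The other edges through this vertex lie outside $\mathcal M$. Their total posterior mass is
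$$w^+_f-\nu_f\ge w_f^+-w_f^-\ge\nu_f\,\mathrm{imb}(f).$$
An edge is counted in this way for at most $d$ choices of $f$. Hence
$$d\,\nu(E\setminus\mathcal M)\ge\sum_{f\in\mathcal M}\nu_f\,\mathrm{imb}(f).$$
Since $\mathrm{imb}\le1$, it follows that $(d+1)\,\nu(E\setminus\mathcal M)\ge\sum_e\nu_e\,\mathrm{imb}(e)$. Taking expectations proves the bound.

**Upper bound.** Put $\Delta=\mathbb E_\pi[\mathrm{imb}]+\pi\{\mathrm{pred}>\alpha\}$. We set aside a few edges and split the rest into pieces to which Theorem 1 applies.

*Splitting by scale.* For $t$ uniform on $[0,1]$, assign the vertex $v$ to the class $\lfloor t+\log w_v\rfloor$. An edge meets more than one class with probability
$$\min\{1,\log(w_e^+/w_e^-)\}\le2\,\mathrm{imb}(e).$$
Fix a value of $t$ for which such edges have prior mass at most $2\,\mathbb E_\pi[\mathrm{imb}]$. Set them aside, together with the edges for which $\mathrm{pred}>\alpha$. This removes mass at most $2\Delta$.

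*Pruning.* While some vertex $v$ has remaining load in $(0,w_v/(2d))$, set aside all its remaining edges. Let $Z$ be the sum of $w_v$ over the vertices pruned in this way, and let $\Delta'$ be the total mass set aside. Then $\Delta'\le2\Delta+Z/(2d)$. Every edge through a pruned vertex has been set aside, so $Z\le d\Delta'$. It follows that $\Delta'\le4\Delta$.

*The pieces.* Each remaining load $w'_v$ is either zero or lies in $[w_v/(2d),w_v]$. Drop the vertices of load zero. What remains is a vertex-disjoint union of pieces, one for each class.

Within a class, the weights $w_v$ lie in an interval $[a,3a]$. Multiply the edge weights of that piece by $2d/a$. Its loads then lie in $[1,6d]$. Its pair loads are at most $6d\alpha$, because every remaining edge has $\mathrm{pred}\le\alpha$.

The quantities $b_e$ are unchanged by this scaling. If $u$ minimizes $w'_v$ over $v\in e$, then $w'_u\ge w_e^+/(6d)$, so
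$$b_e\le d\,\frac{w_e^+-w'_u}{w'_u}\le6d^2\Big(\mathrm{imb}(e)+\sum_{v\in e}\Big(1-\frac{w'_v}{w_v}\Big)\Big).$$
Multiply by $\pi(e)$ and sum over the remaining edges. Since $\sum_v(w_v-w_v')=d\Delta'$, with the sum over all original vertices, we obtain
$$\sum_e\pi(e)b_e\le6d^2(\Delta+4d\Delta)\le27d^3\Delta.$$

*Combining the pieces.* Apply Theorem 1 independently to each piece, with $L=6d$, $r=0$, and $6d\alpha$ in place of $\alpha$. Undo the scaling and add the resulting vectors. Give each edge that was set aside its prior weight.

This produces a random distribution $\nu$ with mean $\pi$ and with exactly the marginals of $\pi$. The union of the matchings is a matching, because the pieces are vertex-disjoint. By Proposition 1(a),
$$1-\mathsf{Rec}(\pi)\le4\Delta+54d^3\Delta+(6d\alpha)^{1/(12d+2)}+24d^2(6d\alpha)^{1/40}.$$
The left side is at most $1$. So the last term may be replaced by its minimum with $1$, and hence by its $(2/d)$-th power. The factors $(6d)^{1/(12d+2)}$ and $\big(24d^2(6d)^{1/40}\big)^{2/d}$ are bounded over $d\ge2$. The last two terms are then at most $C\alpha^{1/(20d)}$ for an absolute constant $C$, which proves the theorem. ∎
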